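\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\hinv}{h_{\mathrm{inv}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vol}{vol}

\title{Invariance Entropy at the Wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao recently used a Cantor dust and a fading coordinate to show that finite strict invariance entropy can exceed ordinary invariance entropy. We ask what this fading costs for a linear time-invariant system with a convex, controlled invariant target. For compact initial sets of positive measure in the interior of the target, we compute the strict entropy in two cases. If the target and the control range are polytopes, each eigenvalue in the classical formula is shifted by the largest rate at which trajectories are forced toward a facet that observes it. If the target is a smooth, positively curved convex body and the control range is compact and convex, all eigenvalues are shifted by one number, which is zero or half the modulus of a negative real eigenvalue. The formulas extend to exponentially decaying tolerances and decide, in both cases, when strict and ordinary entropy agree. For the double integrator in a triangle, the ordinary entropy is zero and the strict entropy can be any positive number.
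\end{abstract}

\section{Introduction}

\emph{What does it cost to keep a linear system exactly inside a convex set?} The expected answer is the sum of the positive real parts of its eigenvalues. Quantities of this kind govern stabilization over digital channels and the topological feedback entropy of Nair, Evans, Mareels, and Moran \cite{NE,NEMM}. Colonius and Kawan introduced invariance entropy, the growth rate of the number of open-loop controls needed to keep an initial set \(K\) in, or near, a target \(Q\). For linear systems and initial sets of positive measure, they proved that staying \emph{near} \(Q\) costs exactly this sum, whatever the shape of \(Q\) \cite[Theorem~5.1]{CK}.

The strict entropy, which allows no excursion from \(Q\), is less well understood. Its theory relies on hypotheses such as controllability within the target or the ability to steer into its interior \cite{KawanCS,CKN,KawanBook}. Kawan asked whether finiteness alone makes it equal to the ordinary entropy \cite[Open Question~2.1.15]{KawanThesis}. Yao \cite{Yao} showed that it does not. In that example a bilinear system must follow a graph over a Cantor set, while a decaying coordinate hides late errors from every fixed tolerance. The paper ends by asking for sharp conditions for equality, and for invariants that couple time and tolerance.

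The example has two geometric ingredients, the dust and the fading. A convex target has no dust. It can still produce fading, because its constraints may press every viable trajectory against the boundary. This suggests two questions:
\begin{itemize}
\item Can fading alone separate the two entropies for a linear system with a convex target?
\item If so, what replaces the sum of the unstable eigenvalues?
\end{itemize}

\emph{For initial sets in the interior of the target, fading alone suffices, and for polytopes and round targets its cost is a shift of the spectrum.} The formulas below are for compact initial sets of positive measure in \(\inte Q\). Theorem~\ref{thm:poly} treats polytopic targets and control ranges. Each facet has a fading rate, determined by a finite algebraic procedure, and passes this rate to the eigenvalues that it observes. Theorem~\ref{thm:round} treats ellipsoids and other round targets, with any compact convex control range. There the shift is half the fading rate, and a given system matrix admits only finitely many entropy values. Both theorems cover every exponentially decaying tolerance, and so answer the two closing questions of \cite{Yao} just mentioned within these classes. Theorem~\ref{thm:gap} shows that simplices produce arbitrarily large finite gaps for every controllable underactuated pair, when the control range is a polytope with the origin in its interior.

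To our knowledge, these are the first formulas for the strict entropy of linear systems that cover cases where it differs from the ordinary entropy. Related work and borrowed ideas are discussed in Section~\ref{sec:discussion}.

\section{Kawan's Question for Linear Systems}

We consider
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad x\in\R^d,\quad u\in U\subseteq\R^m .
\end{equation}
Controls are measurable functions \([0,\infty)\to U\), and solutions are written \(\varphi(t,x,u)\). A \emph{viable pair} is a solution \(w=(x,u)\) with \(x(t)\in Q\) for all \(t\ge0\). The set \(Q\) is \emph{weakly invariant}, or controlled invariant, if a viable pair starts at each of its points. An \emph{equilibrium} is a point \((x^*,u^*)\in Q\times U\) with \(Ax^*+Bu^*=0\).

\medskip\noindent\textbf{Standing assumptions.} The control range \(U\) is nonempty, compact, and convex. The target \(Q\) is compact, convex, and weakly invariant. The initial set \(K\) is a nonempty compact subset of \(\inte Q\).

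\medskip
Let \(\alpha\in[0,\infty]\) and \(\varepsilon>0\). When \(\alpha=\infty\), we read \(e^{-\alpha t}\) as \(0\) for all \(t\ge0\). A control \(u\) \emph{serves \(x\) up to time \(T\)} if
\[
\dist(\varphi(t,x,u),Q)\le\varepsilon e^{-\alpha t}\qquad(0\le t\le T).
\]
Let \(r_\alpha(T,\varepsilon,K,Q)\) be the least number of controls needed to serve all points of \(K\) up to time \(T\), and put
\[
h_\alpha(K,Q):=\lim_{\varepsilon\downarrow0}\limsup_{T\to\infty}\frac1T\log r_\alpha(T,\varepsilon,K,Q).
\]
Then \(h_0=\hinv\) is the \emph{ordinary} and \(h_\infty=\hinv^*\) the \emph{strict} invariance entropy. For \(0<\alpha<\infty\), \(h_\alpha\) is a special case of the stabilization entropy of Colonius and Hamzi \cite[Definition~2.2]{CH}.

For a linear endomorphism \(F\) and \(\delta\ge0\), write
\[
H(F,\delta):=\sum_{\lambda}(\operatorname{Re}\lambda+\delta)^+ ,
\]
where \(s^+=\max\{s,0\}\) and \(\lambda\) runs over the eigenvalues of \(F\) with algebraic multiplicity. The formula of \cite{CK} says that \(\hinv(K,Q)=H(A,0)\) when \(K\) has positive Lebesgue measure. In our setting the hypothesis of Kawan's question always holds.

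\begin{proposition}[Finiteness]\label{prop:finite}
Under the standing assumptions, \(\hinv^*(K,Q)<\infty\).
\end{proposition}

For \(K\) of positive measure, the question is therefore whether \(\hinv^*(K,Q)=H(A,0)\).

\section{Main Results and Mechanism}

This section explains the mechanism and states the theorems. Their proofs, and that of Proposition~\ref{prop:finite}, are in Section~\ref{sec:verification}.

\subsection{Forced Fading}

For \(a>0\), consider the double integrator and the triangle
\begin{equation}\label{eq:triangle}
\dot z=y,\quad\dot y=u,\quad |u|\le1,\qquad
Q_a:=\{(z,y):az\le-y\le2az,\ 4a^2z\le1\}.
\end{equation}
The triangle is the union of the rays \(y=-bz\), \(a\le b\le2a\), cut off at \(4a^2z=1\). On such a ray the admissible control \(u=b^2z\) gives the motion \(z(t)=z(0)e^{-bt}\). Hence \(Q_a\) is weakly invariant.

Inside \(Q_a\) one has \(\dot z\le-az\), so every viable trajectory approaches the vertex at rate at least \(a\). On the other hand, the difference of two trajectories with a common control is \(e^{tA}(x-x')\), which does not decay exponentially. One control can thus keep two states in \(Q_a\) up to time \(T\) only if they are within roughly \(e^{-aT}\) of each other. Here the fading comes from the constraint, since the free motion has no contraction.

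\subsection{Polytopes}

Write a polytopic target as
\[
Q=\{x:g_i(x)\ge0,\ 1\le i\le N\},\qquad g_i(x)=\ell_ix+\kappa_i,
\]
with one nonzero row vector \(\ell_i\) for each facet. The \emph{fading rate} of facet \(i\) is
\begin{equation}\label{eq:beta}
\beta_i:=\sup\Bigl\{\beta\in\R:\int_0^\infty e^{\beta t}g_i(x(t))\,dt<\infty\text{ for every viable pair }(x,u)\Bigr\}\ \ge0 .
\end{equation}
An initial error \(v\) changes the slack \(g_i\) at time \(t\) by \(\ell_ie^{tA}v\), and the available slack is about \(e^{-\beta_it}\). The facet therefore raises the cost of every mode visible in the output \(\ell_i\). A mode visible from several facets pays only for the most demanding one.

To express this, number the facets so that \(\beta_1\ge\dots\ge\beta_N\), and set
\begin{equation}\label{eq:flag}
W_0:=\R^d,\qquad W_i:=\{v:\ell_kA^jv=0\text{ for all }k\le i,\ j\ge0\}.
\end{equation}
These unobservable subspaces are \(A\)-invariant and decrease to \(W_N=\{0\}\). Let \(A_i\) be the map induced by \(A\) on \(W_{i-1}/W_i\).

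\begin{theorem}[Polytopic targets]\label{thm:poly}
In addition to the standing assumptions, let \(Q\) and \(U\) be polytopes and let \(K\) have positive measure. Then all \(\beta_i\) are finite, and for every \(\alpha\in[0,\infty]\),
\[
h_\alpha(K,Q)=\sum_{i=1}^NH\bigl(A_i,\min\{\alpha,\beta_i\}\bigr).
\qquad\text{In particular,}\quad
\hinv^*(K,Q)=\sum_{i=1}^NH(A_i,\beta_i).
\]
The \(\beta_i\) are given by the finite procedure of Subsection~\ref{sub:modes}. If \(A\), \(B\), and the inequalities defining \(Q\) and \(U\) are rational, then the \(\beta_i\) and \(\hinv^*(K,Q)\) are algebraic numbers.
\end{theorem}

Call an eigenvalue \emph{observable from \(\ell_i\)} if it is an eigenvalue of the map induced by \(A\) on \(\R^d/\bigcap_{j\ge0}\ker\ell_iA^j\).

\begin{corollary}[Equality criterion]\label{cor:equal}
In Theorem~\ref{thm:poly}, \(\hinv^*(K,Q)=\hinv(K,Q)\) if and only if, for each \(i\) with \(\beta_i>0\), every eigenvalue observable from \(\ell_i\) has real part at most \(-\beta_i\).
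\end{corollary}

Thus exact invariance costs more precisely when the target imposes on some facet an exponential decay rate that the free motion does not supply.

\subsection{Round Targets}

Call \(Q\) \emph{round} if each boundary point lies on the boundary of a ball contained in \(Q\) and on the boundary of a ball containing \(Q\). Ellipsoids are round, as are all convex bodies with \(C^2\) boundary and positive principal curvatures.

A \emph{boundary sink of rate \(\beta>0\)} is an equilibrium \((x^*,u^*)\) with \(x^*\in\partial Q\) whose inner unit normal \(n\), written as a row, satisfies
\begin{equation}\label{eq:sink}
nA=-\beta n,\qquad nB(u-u^*)\le0\quad\text{for all }u\in U .
\end{equation}
The height \(n(x-x^*)\) of every viable trajectory then decays at rate at least \(\beta\). For round \(Q\) it follows that all viable trajectories converge to \(x^*\). So \(x^*\) is the only equilibrium state, and \(\beta\) is unique. Let \(\beta_Q\) be this rate, and put \(\beta_Q=0\) if there is no boundary sink. A cap of height \(e^{-\beta t}\) has width of order \(e^{-\beta t/2}\), which accounts for the factor \(\frac12\) below.

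\begin{theorem}[Round targets]\label{thm:round}
In addition to the standing assumptions, let \(Q\) be round and let \(K\) have positive measure. Then for every \(\alpha\in[0,\infty]\),
\[
h_\alpha(K,Q)=H\bigl(A,\tfrac12\min\{\alpha,\beta_Q\}\bigr).
\]
In particular, \(\hinv^*(K,Q)\) equals \(H(A,0)\) or \(H(A,|\lambda|/2)\) for a negative real eigenvalue \(\lambda\) of \(A\). It exceeds \(\hinv(K,Q)\) if and only if \(\beta_Q>0\) and some eigenvalue has real part greater than \(-\beta_Q/2\).
\end{theorem}

For example, take \(\dot z=-4z+u_1\), \(\dot y=-y+u_2\), \(U=[-1,0]\times[-3,3]\), and the disk \((z-1)^2+y^2\le1\). The feedback \(u=(0,-3y)\) shows that the disk is weakly invariant, and the origin is a boundary sink of rate \(4\). This stable system has ordinary entropy \(0\) and strict entropy \(1\).

\subsection{Size of the Gap}

Corners allow a much wider range of values, because the fading rate of a facet need not be related to the spectrum of \(A\). We write \(\overline{\dim}_B\) for upper box dimension.

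\begin{theorem}[Gaps produced by simplices]\label{thm:gap}
\leavevmode
\begin{enumerate}
\item[(i)] For \eqref{eq:triangle} and every nonempty compact \(K\subseteq\inte Q_a\), one has \(\hinv(K,Q_a)=0\) and \(\hinv^*(K,Q_a)=a\,\overline{\dim}_BK\).
\item[(ii)] Let \((A,B)\) be controllable with \(\operatorname{rank}B<d\), and let \(U\) be a polytope with \(0\in\inte U\). As \(Q\) ranges over weakly invariant \(d\)-simplices, the values \(\hinv^*(K,Q)\), for compact \(K\subseteq\inte Q\) of positive measure, are dense in \([H(A,0),\infty)\).
\end{enumerate}
\end{theorem}

In (i), take \(a=\log3\) and let \(K\) be a similar copy of the middle-third Cantor set. The two entropies are \(0\) and \(\log2\), and finite approximations of \(K\) have strict entropy \(0\). Both phenomena of \cite{Yao} thus occur, with the same values, for the double integrator in a triangle.

\section{Verification of Facts}\label{sec:verification}

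Constants \(c,C>0\) and \(M\ge0\) may change from line to line. They never depend on the horizon \(T\).

\subsection{Convexity}

Finite and countable convex combinations of viable pairs are viable. Moreover, every nonempty compact convex weakly invariant subset of \(Q\) contains the state of an equilibrium. Indeed, the averages \((\bar x_T,\bar u_T)\) over \([0,T]\) of a pair that stays in the subset satisfy \(A\bar x_T+B\bar u_T=(x(T)-x(0))/T\), and any limit point will do. Translating \((x,u)\) by an equilibrium leaves \eqref{eq:sys} unchanged. We therefore assume from now on that \(0\in Q\) and \(0\in U\).

\begin{lemma}[Slow approach to the boundary]\label{lem:slow}
For each \(p\in\inte Q\) there are \(L>0\) and a viable pair with \(x(t)\in e^{-Lt}p+(1-e^{-Lt})Q\) for all \(t\ge0\).
\end{lemma}

\begin{proof}
Choose \(L\) with \(p+Ap/L\in Q\), and let \((y,\nu)\) be a viable pair starting at this point. Put
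\[
x(t)=e^{-Lt}p+\int_0^tLe^{-Ls}y(t-s)\,ds,\qquad u(t)=\int_0^tLe^{-Ls}\nu(t-s)\,ds .
\]
By convexity, \(x(t)\) lies in the stated set and \(u(t)\in(1-e^{-Lt})U\subseteq U\). Since \(L(y(0)-p)=Ap\), differentiation gives
\[
\dot x(t)=e^{-Lt}Ap+\int_0^tLe^{-Ls}\dot y(t-s)\,ds=Ax(t)+Bu(t).\qedhere
\]
\end{proof}

For a polytope this pair satisfies \(g_i(x(t))\ge e^{-Lt}g_i(p)\). Hence \(\beta_i\le L<\infty\).

\subsection{Observation Norms}

In this subsection and the next, \(\ell_1,\dots,\ell_N\) are arbitrary rows with trivial common kernel, and \(\delta_1\ge\dots\ge\delta_N\ge0\) are real numbers. Define \(W_i\) and \(A_i\) as in \eqref{eq:flag}.

Let \(E_\rho\) be the real spectral subspace of \(A\) for the eigenvalues of real part \(\rho\), and let \(\Pi_\rho\) be its spectral projection. As \(\Pi_\rho\) is a polynomial in \(A\), it preserves each \(W_i\). Choose a complement \(X_{i,\rho}\) of \(W_i\cap E_\rho\) in \(W_{i-1}\cap E_\rho\). Then
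\[
W_i=\bigoplus_{k>i}\bigoplus_\rho X_{k,\rho}\qquad(0\le i\le N),
\]
and \(\dim X_{i,\rho}\) is the number of eigenvalues of \(A_i\) with real part \(\rho\). Decompose \(v=\sum v_{i,\rho}\) accordingly, and set
\[
\|v\|_T:=\max_{i,\rho}e^{(\rho+\delta_i)^+T}|v_{i,\rho}| .
\]
Let \(\cov(T,K)\) be the least number of unit balls of this norm that cover \(K\). The unit ball is a product of Euclidean balls of radii at most \(1\), and its volume is a constant times \(e^{-hT}\), where \(h=\sum_iH(A_i,\delta_i)\). Consequently
\begin{equation}\label{eq:cov}
\cov(T,K)\le Ce^{hT},\qquad\text{and}\qquad \cov(T,K)\ge ce^{hT}\ \text{ if \(K\) has positive measure.}
\end{equation}

\begin{lemma}[Comparison of norms]\label{lem:norm}
For \(T\ge1\) and \(v\in\R^d\),
\begin{align}
\max_i\max_{0\le t\le T}e^{\delta_it}|\ell_ie^{tA}v|&\le CT^d\|v\|_T,\label{eq:normA}\\
\|v\|_T&\le CT^d\sum_i\int_0^Te^{\delta_it}|\ell_ie^{tA}v|\,dt.\label{eq:normB}
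\end{align}
\end{lemma}

\begin{proof}
We use the bound \(\|e^{tA}\Pi_\rho\|\le C(1+|t|)^de^{\rho t}\), valid for all \(t\in\R\). If \(k>i\), then \(v_{k,\rho}\in W_i\), so \(\ell_ie^{tA}v_{k,\rho}=0\). If \(k\le i\), then \(\delta_i\le\delta_k\), so
\[
e^{\delta_it}|e^{tA}v_{k,\rho}|\le CT^de^{(\rho+\delta_k)t}|v_{k,\rho}|\le CT^d\|v\|_T\qquad(0\le t\le T).
\]
This proves \eqref{eq:normA}.

Let \(\Phi\) be the sum in \eqref{eq:normB}, and put \(|y|_i=\dist(y,W_i)\). The seminorm \(y\mapsto\sum_{k\le i}\int_0^1|\ell_ke^{tA}y|\,dt\) has kernel \(W_i\), so it is equivalent to \(|\cdot|_i\). Taking \(y=e^{sA}v\) with \(0\le s\le T-1\) gives \(|e^{sA}v|_i\le Ce^{-\delta_is}\Phi\). The linear map \(v\mapsto v_{i,\rho}\) vanishes on \(W_i\) and takes the same value at \(v\) and \(\Pi_\rho v\). Therefore
\[
|v_{i,\rho}|\le C|\Pi_\rho v|_i=C|e^{-sA}\Pi_\rho e^{sA}v|_i\le CT^de^{-(\rho+\delta_i)s}\Phi .
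\]
Choose \(s=T-1\) if \(\rho+\delta_i>0\), and \(s=0\) otherwise.
\end{proof}

\subsection{Counting Controls}

Fix \(\alpha\) and \(\varepsilon\). We isolate two conditions. The first says that fading is forced, and the second that one trajectory leaves enough room around it.

\begin{itemize}
\item[(F)] For each \(\eta>0\) there is \(C_\eta\) such that, whenever one control serves \(x,x'\in Q\) up to a time \(T\ge1\),
\[
\int_0^Te^{(\delta_i-\eta)t}|\ell_ie^{tA}(x-x')|\,dt\le C_\eta\qquad(1\le i\le N).
\]
\item[(R)] There are \(c,M\) and, for each \(T\ge1\), a point \(\xi_T\in Q\) and a control \(\nu_T\), such that \(\nu_T\) serves \(\xi_T+v\) up to time \(T\) whenever
\[
|\ell_ie^{tA}v|\le cT^{-M}e^{-\delta_it}\qquad(1\le i\le N,\ 0\le t\le T).
\]
\end{itemize}

\begin{proposition}[Reduction to covering]\label{prop:count}
Condition \textup{(R)} implies
\[
\limsup_{T\to\infty}\frac1T\log r_\alpha(T,\varepsilon,K,Q)\le\limsup_{T\to\infty}\frac1T\log\cov(T,K),
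\]
and condition \textup{(F)} implies the reverse inequality.
\end{proposition}

\begin{proof}
In any \(d\)-dimensional normed space, a subset of a ball of radius \(s\) contains an \(s'\)-net of at most \((1+2s/s')^d\) points.

Assume (F). By \eqref{eq:normB}, the points of \(K\) served by one control lie in a \(\|\cdot\|_T\)-ball of radius \(CC_\eta T^de^{\eta T}\). Hence
\[
\cov(T,K)\le(1+2CC_\eta T^de^{\eta T})^d\,r_\alpha(T,\varepsilon,K,Q).
\]
Take growth rates and let \(\eta\downarrow0\).

Assume (R). By \eqref{eq:normA}, after changing \(c\) and \(M\),
\begin{equation}\label{eq:room}
\nu_T\text{ serves }\xi_T+v\text{ up to time }T\text{ whenever }\|v\|_T\le cT^{-M}.
\end{equation}
Since \(K\) is compact and lies in \(\inte Q\), there is \(\theta\in(0,1)\) with
\begin{equation}\label{eq:theta}
K\subseteq\theta q+(1-\theta)Q\qquad\text{for every }q\in Q .
\end{equation}
Given \(x\in K\), write \(x=\theta\xi_T+(1-\theta)y\) with \(y\in Q\), and let \(u_y\) keep \(y\) in \(Q\). For \(u=\theta\nu_T+(1-\theta)u_y\), linearity gives
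\[
\varphi(t,x+\theta v,u)=\theta\varphi(t,\xi_T+v,\nu_T)+(1-\theta)\varphi(t,y,u_y).
\]
The function \(\dist(\cdot,Q)\) is convex, so \(u\) serves the ball of radius \(\theta cT^{-M}\) about \(x\). Letting \(x\) run through a net in \(K\) yields \(r_\alpha(T,\varepsilon,K,Q)\le CT^{Md}\cov(T,K)\).
\end{proof}

\subsection{Real Modes}\label{sub:modes}

In this subsection and the next, \(Q\) and \(U\) are polytopes. Append the inequalities of \(U\) to those of \(Q\), so that
\[
Q\times U=\{w=(x,u):g_i(w)=G_iw+\kappa_i\ge0,\ 1\le i\le N'\},
\]
where \(G_i=(\ell_i,0)\) for \(i\le N\). All \(\kappa_i\) are nonnegative. Let \(J_0=\{i:\kappa_i=0\}\). With \(D=d/dt\) and \(P(s)=(sI-A,\,-B)\), the differential equation reads \(P(D)w=0\).

For nonempty \(J\subseteq J_0\), let \(G_J\) be the matrix with rows \(G_i\), \(i\in J\). A polynomial row \(\mu=(\mu_i)_{i\in J}\) is a \emph{relation for \(J\)} if
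\begin{equation}\label{eq:relation}
\mu(s)G_J=\pi(s)P(s)\quad\text{for some polynomial row }\pi .
\end{equation}
The relations form a finitely generated \(\R[s]\)-module. Let \(R_J(s)\) be a matrix whose rows generate it, with a single zero row if the module is trivial. Put
\[
\Gamma_J(b):=\Bigl\{\omega\in[0,1]^J:\sum_{i\in J}\omega_i=1,\ R_J(-b)\omega=0\Bigr\}.
\]

\begin{lemma}[Existence of modes]\label{lem:mode}
If \(\omega\in\Gamma_J(b)\), there is a vector polynomial \(q\) such that \(w(t)=e^{-bt}q(t)\) satisfies \(P(D)w=0\) and \(G_Jw=e^{-bt}\omega\).
\end{lemma}

\begin{proof}
Every nonzero polynomial in \(D\) maps \(e^{-bt}\R[t]\) onto itself. Let \(Y\) be a polynomial matrix, and let \(f\) have entries in this space. Passing to the Smith normal form shows that \(Y(D)w=f\) is solvable in this space provided that \(k(D)f=0\) for every polynomial row \(k\) with \(kY=0\). Take \(Y=\binom{P}{G_J}\) and \(f=\binom{0}{e^{-bt}\omega}\). The rows in question are \(k=(-\pi,\mu)\) with \eqref{eq:relation}, and for these \(k(D)f=e^{-bt}\mu(-b)\omega=0\).
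\end{proof}

\noindent\textbf{The procedure.} Put \(b_0=0\), and put \(\gamma_i=0\) for \(i\notin J_0\). Suppose that \(J_k\) and \(b_k\) are defined. If \(J_k\) is empty, stop. Otherwise let
\[
b_{k+1}:=\inf\{b\ge b_k:\Gamma_{J_k}(b)\ne\emptyset\}.
\]
If \(b_{k+1}=\infty\), put \(\gamma_i=\infty\) for \(i\in J_k\) and stop. If \(b_{k+1}<\infty\), the infimum is attained, by compactness of the simplex. Choose \(\omega\in\Gamma_{J_k}(b_{k+1})\), put \(\gamma_i=b_{k+1}\) whenever \(\omega_i>0\), and let \(J_{k+1}=\{i\in J_k:\omega_i=0\}\).

The sets \(J_k\) decrease strictly, so there are at most \(N'\) steps. We will show that \(\gamma_i=\beta_i\) for \(i\le N\), whatever choices are made.

\begin{proposition}[Simultaneous slack]\label{prop:slack}
There are \(c,M\) such that, for each \(T\ge1\), some viable pair \(w_T\) satisfies
\begin{equation}\label{eq:slack}
g_i(w_T(t))\ge cT^{-M}e^{-\gamma_it}\qquad(0\le t\le T)
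\end{equation}
for every \(i\) with \(\gamma_i<\infty\).
\end{proposition}

\begin{proof}
By induction on \(k\), we construct a solution of \(P(D)w=0\) that satisfies \eqref{eq:slack} for \(i\notin J_k\) and \(g_i(w)=0\) for \(i\in J_k\). For \(k=0\), take \(w=0\).

Given such a solution for \(k\), with \(b_{k+1}<\infty\), apply Lemma~\ref{lem:mode} to the chosen \(\omega\). Add \(c'T^{-M-\deg q}e^{-b_{k+1}t}q(t)\) to the solution. For \(i\notin J_k\) we have \(\gamma_i\le b_{k+1}\). Hence, if \(c'>0\) is small, independently of \(T\), the slack \(g_i\) changes on \([0,T]\) by at most half the right side of \eqref{eq:slack}. For \(i\in J_k\), the new slack is \(c'T^{-M-\deg q}e^{-b_{k+1}t}\omega_i\). This completes the step, with new constants.

At the last stage all slacks are nonnegative, so \(w(t)\in Q\times U\) on \([0,T]\). Weak invariance extends this piece to a viable pair.
\end{proof}

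\subsection{Fading Estimate}

We now show that arbitrary measurable controls cannot improve on the rates \(\gamma_i\). Fix \(\alpha\) and \(\varepsilon\). Let \(\mathcal W\) consist of the functions \(w=(x,u)\) on \([0,\infty)\) obtained as follows. Start in \(Q\), and use a control that serves the initial state up to some time \(T\ge0\). At time \(T\) jump to the nearest point of \(Q\), and then follow a viable pair.

The class \(\mathcal W\) is uniformly bounded and contains all viable pairs. The jump \(\Delta\) and the slacks satisfy
\begin{equation}\label{eq:jump}
|\Delta|\le\varepsilon e^{-\alpha T},\qquad g_i(w(t))\ge-C_0e^{-\alpha t},
\end{equation}
with \(C_0\) independent of \(w\). For nonempty \(J\subseteq J_0\), let
\[
\lambda(J):=\sup\Bigl\{\beta:\ \sup_{w\in\mathcal W}\sum_{i\in J}\int_0^\infty e^{\beta t}|g_i(w(t))|\,dt<\infty\Bigr\}\in[0,\infty].
\]

\begin{lemma}[The critical exponent carries a mode]\label{lem:landau}
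If \(b=\lambda(J)<\alpha\), then \(\Gamma_J(b)\ne\emptyset\).
\end{lemma}

\begin{proof}
Suppose not. Then \(0\) is outside the convex hull of the columns of \(R_J(-b)\). By separation, a real linear combination \(\mu\) of the rows of \(R_J\) satisfies \(\mu_i(-b)\ge2\) for all \(i\in J\). Let \(\pi\) be as in \eqref{eq:relation}. For \(\sigma,S>0\), define
\[
\phi(t)=e^{bt}f(t),\qquad f(t)=\frac{\cosh\sigma S}{\cosh\sigma(t-S)} .
\]
Then \(|f^{(j)}|\le C_j\sigma^jf\), with \(C_j\) depending only on \(j\), and \(\mu_i(-D)\phi=e^{bt}\mu_i(-b-D)f\). We can therefore fix \(\sigma>0\), with \(b+\sigma<\alpha\), so that for all \(S\),
\begin{equation}\label{eq:test}
\phi\le\mu_i(-D)\phi\le C\phi\quad(i\in J),\qquad|\pi(-D)\phi|\le C\phi .
\end{equation}
For \(t\ge0\) we have \(\phi(t)\le e^{(b+\sigma)t}\), and \(\phi(t)\to e^{(b+\sigma)t}\) as \(S\to\infty\). For fixed \(S\), the function \(\phi\) and its derivatives are \(O(e^{(b-\sigma)t})\) as \(t\to\infty\).

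Take \(w\in\mathcal W\) and extend it by zero to negative times. In the sense of distributions, \(P(D)w\) is the sum of a point mass \(x(0)\) at \(0\) and a point mass \(\Delta\) at \(T\). Since \(g_i(w)=G_iw\) for \(i\in J\), relation \eqref{eq:relation} gives
\begin{equation}\label{eq:identity}
\sum_{i\in J}\int_0^\infty\bigl(\mu_i(-D)\psi\bigr)\,g_i(w)\,dt
=\bigl(\pi(-D)\psi\bigr)(0)\,x(0)+\bigl(\pi(-D)\psi\bigr)(T)\,\Delta
\end{equation}
for every smooth scalar \(\psi\) that vanishes for large \(t\). Apply this to \(\psi(t)=\phi(t)\chi(t-t_0)\), where \(\chi\) is smooth, equals \(1\) on \((-\infty,0]\), and vanishes on \([1,\infty)\). Because \(b-\sigma<\lambda(J)\), dominated convergence as \(t_0\to\infty\) proves \eqref{eq:identity} for \(\psi=\phi\).

For \(\psi=\phi\), the right side of \eqref{eq:identity} is bounded uniformly in \(S\) and \(w\), by \eqref{eq:jump}, \eqref{eq:test}, and \(b+\sigma<\alpha\). Also \(|g_i(w)|\le g_i(w)+2C_0e^{-\alpha t}\). Hence
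\[
\sum_{i\in J}\int_0^\infty\phi\,|g_i(w)|\,dt\le\sum_{i\in J}\int_0^\infty\bigl(\mu_i(-D)\phi\bigr)\bigl(g_i(w)+2C_0e^{-\alpha t}\bigr)\,dt\le C,
\]
again uniformly. Letting \(S\to\infty\), Fatou's lemma gives \(\lambda(J)\ge b+\sigma\), a contradiction.
\end{proof}

\begin{proposition}[Forced fading]\label{prop:fade}
For every \(i\) and every real \(\beta<\min\{\alpha,\gamma_i\}\),
\begin{equation}\label{eq:fade}
\sup_{w\in\mathcal W}\int_0^\infty e^{\beta t}|g_i(w(t))|\,dt<\infty .
\end{equation}
Moreover, \(\gamma_i=\beta_i\) for \(1\le i\le N\).
\end{proposition}

\begin{proof}
If \(i\notin J_0\), then \(\beta<0\), and \eqref{eq:fade} follows from boundedness. For the other indices it suffices to prove \(\lambda(J_k)\ge\min\{\alpha,b_{k+1}\}\) for each nonempty \(J_k\).

We have \(\lambda(J_k)\ge\min\{\alpha,b_k\}\). This is clear for \(k=0\), and for \(k\ge1\) it follows inductively from \(J_k\subseteq J_{k-1}\). If \(\lambda(J_k)<\alpha\), then \(\lambda(J_k)\ge b_k\), and Lemma~\ref{lem:landau} and the definition of \(b_{k+1}\) give \(\lambda(J_k)\ge b_{k+1}\). This proves \eqref{eq:fade}.

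Let \(i\le N\). The case \(\alpha=\infty\) of \eqref{eq:fade} gives \(\gamma_i\le\beta_i<\infty\). By Proposition~\ref{prop:slack}, the viable pair \(w=\sum_{k\ge1}w_k/(k(k+1))\) satisfies \(g_i(w(t))\ge c(1+t)^{-M-2}e^{-\gamma_it}\) for all \(t\ge0\). Thus \(\beta_i\le\gamma_i\).
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
The trajectory of Lemma~\ref{lem:slow} is at time \(t\) the center of a ball of radius \(ce^{-Lt}\) contained in \(Q\). Hence (R) holds for \(\alpha=\infty\), with the coordinate rows and all \(\delta_i=L\). Proposition~\ref{prop:count} and \eqref{eq:cov} give \(\hinv^*(K,Q)\le H(A,L)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Fix \(\alpha\) and \(\varepsilon\). Use the facet rows and \(\delta_i=\min\{\alpha,\beta_i\}\). Two trajectories from \(x,x'\in Q\) served by a common control extend to elements \(w,w'\) of \(\mathcal W\), and
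\[
\ell_ie^{tA}(x-x')=g_i(w(t))-g_i(w'(t))\qquad(0\le t<T).
\]
So Proposition~\ref{prop:fade} gives (F).

For (R), write \(w_T=(x_T,\nu_T)\) and put \(\xi_T=x_T(0)\). Suppose that \(|\ell_ie^{tA}v|\le c'T^{-M}e^{-\delta_it}\) on \([0,T]\), where \(c'\le c\) and \(c,M\) come from \eqref{eq:slack}. The point \(y=x_T(t)+e^{tA}v\) satisfies \(g_i(y)\ge0\) if \(\beta_i\le\alpha\), and \(g_i(y)\ge-c'e^{-\alpha t}\) otherwise. Hoffman's bound \(\dist(y,Q)\le C\max_i(-g_i(y))^+\) \cite{Hoffman} gives (R) for small \(c'\). The entropy formula follows from Proposition~\ref{prop:count} and \eqref{eq:cov}.

For rational data the equilibria form a nonempty rational polytope, so the initial translation can be taken rational. The Smith form over \(\mathbb Q[s]\) gives matrices \(R_J\) with rational coefficients. By the Tarski--Seidenberg theorem, \(\{b:\Gamma_J(b)\ne\emptyset\}\) is a finite union of points and intervals whose finite endpoints are algebraic. Hence every finite \(b_k\) is algebraic. So are the real parts of the eigenvalues of \(A\), and therefore so is the strict entropy.
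\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
For \(\beta>0\), one has \((\rho+\beta)^+=\rho^+\) exactly when \(\rho\le-\beta\). Thus the entropies agree exactly when the spectrum of \(A_i\) lies in \(\{\operatorname{Re}\lambda\le-\beta_i\}\) for each \(i\) with \(\beta_i>0\). By \eqref{eq:flag}, each eigenvalue of \(A_i\) is observable from \(\ell_i\). Conversely, each eigenvalue observable from \(\ell_i\) belongs to some \(A_k\) with \(k\le i\), and then \(\beta_k\ge\beta_i\). The two conditions are therefore equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Fix \(\alpha\) and \(\varepsilon\). We check (F) and (R) for the coordinate rows, with all \(\delta_i\) equal to \(\delta=\frac12\min\{\alpha,\beta_Q\}\). Proposition~\ref{prop:count} and \eqref{eq:cov} then give the formula, from which the other assertions follow.

If some equilibrium state lies in \(\inte Q\), there is no boundary sink and \(\delta=0\). Then (F) follows from boundedness, and (R) from the constant trajectory.

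Otherwise \(0\) lies outside the convex set \(A(\inte Q)+BU\). So there is a unit row \(n\) with
\begin{equation}\label{eq:sep}
n(Ax+Bu)\le0\qquad(x\in Q,\ u\in U).
\end{equation}
The function \(nx\) does not increase along viable pairs. Its set of minimizers in \(Q\) is thus weakly invariant and contains an equilibrium state. Translate that equilibrium to the origin, which preserves \eqref{eq:sep}. By roundness there are \(r_0,r_1>0\) with
\begin{equation}\label{eq:balls}
\{x:|x|^2\le2r_0\,nx\}\subseteq Q\subseteq\{x:|x|^2\le2r_1\,nx\}.
\end{equation}
Putting \(u=0\) in \eqref{eq:sep} shows that \(-nA\) is nonnegative on the inner ball. Hence \(nA=-\beta n\) for some \(\beta\ge0\). Putting \(x=0\) gives \(nBu\le0\) on \(U\). If \(\beta>0\), the origin is a boundary sink. Conversely, the state of any boundary sink is the only equilibrium state, so it is the origin and its rate is \(\beta\). In all cases \(\beta=\beta_Q\).

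Every trajectory starting in \(Q\) satisfies \(nx(t)\le Ce^{-\beta t}\). While it is served, its nearest point \(q(t)\in Q\) satisfies \(nq(t)\le Ce^{-\beta t}+\varepsilon e^{-\alpha t}\). By \eqref{eq:balls}, \(|q(t)|\le Ce^{-\delta t}\), and so \(|x(t)|\le Ce^{-\delta t}\). This gives (F).

The row \(n\) annihilates all generalized eigenspaces of \(A\) except that of \(-\beta\). Choose \(p\) in the latter with \(np=1\). There is \(C_1\ge1\) with \(|e^{tA}p|\le C_1T^de^{-\beta t}\) for \(T\ge1\) and \(0\le t\le T\). Put \(s=cT^{-2d}\), \(\xi_T=sp\), and \(\nu_T=0\). For small \(c\), \eqref{eq:balls} gives \(\xi_T\in Q\). If \(|e^{tA}v|\le\frac s2e^{-\delta t}\) on \([0,T]\), then \(y=e^{tA}(\xi_T+v)\) satisfies
\[
ny=e^{-\beta t}(s+nv)\ge\tfrac s2e^{-\beta t},\qquad|y|^2\le4C_1^2\,c\,s\,e^{-2\delta t}.
\]
If \(2\delta=\beta\), then \(y\) lies in the inner ball once \(4C_1^2c\le r_0\). Otherwise \(2\delta=\alpha\). Since \(ny\ge0\), the distance from \(y\) to the inner ball is at most \(|y|^2/(2r_0)\), which is at most \(\varepsilon e^{-\alpha t}\) for small \(c\). This gives (R).
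\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(i) Viable trajectories are \(O(e^{-at})\). The motions along the rays \(y=-bz\), \(a<b<2a\), show that the two facets through the origin have rate at most \(b\). Hence \(\beta_1=\beta_2=a\), while \(\beta_3=0\). As \(W_2=\{0\}\) and \(A\) is nilpotent, \(\|v\|_T\) is comparable to \(e^{\min\{\alpha,a\}T}|v|\). Conditions (F) and (R) were verified above and do not involve \(K\). Proposition~\ref{prop:count} gives \(h_\alpha(K,Q_a)=\min\{\alpha,a\}\,\overline{\dim}_BK\).

(ii) Fix \(0<a<a'\) and a nonzero row \(n\) with \(nB=0\). For \(u\in\R^m\) and \(b\in(a,a')\) with \(A+bI\) invertible, let \(v(b,u)=-(A+bI)^{-1}Bu\). A row that annihilates \(v\) on a nonempty open set of parameters annihilates this rational function identically. It then annihilates every \(A^jB\), and is zero by controllability. Since \(v\) is odd in \(u\), the open set \(\{nv>0\}\) is therefore nonempty, and the corresponding vectors span \(\R^d\).

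Choose a basis \(v_j=v(b_j,u_j)\) among them, scaled so that \(u_j\in U\). Let \(Q\) be the convex hull of \(0,v_1,\dots,v_d\). The pairs \(e^{-b_jt}(v_j,u_j)\) are viable, so \(Q\) is weakly invariant, and its \(d\) facets through \(0\) have rates at most \(a'\). Since \(nAv_j=-b_jnv_j\), viable trajectories satisfy \(n\dot x=nAx\le-a\,nx\). As \(|x|\le C\,nx\) on \(Q\), these \(d\) rates are at least \(a\). The last facet has rate \(0\), and \(W_d=\{0\}\). Theorem~\ref{thm:poly} yields
\[
H(A,a)\le\hinv^*(K,Q)\le H(A,a').
\]
Density follows because \(H(A,\cdot)\) is continuous, nondecreasing, and unbounded.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Relation to the Classical Formula}

At \(\alpha=0\) both theorems reduce to the formula of \cite{CK}. If an equilibrium state lies in \(\inte Q\), all fading rates vanish and the strict entropy is \(H(A,0)\). This agrees with the theory of control sets, where interior equilibria with controllable linearization give spectral upper bounds \cite{KawanCS,KawanBook}. Controllability of \((A,B)\) does not by itself prevent a gap, because the steering trajectories may leave \(Q\).

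\subsection{Methodological Difference}

Shifted eigenvalues are familiar from exponential stabilization with a prescribed rate, studied by Nair and Evans \cite{NE} and by Colonius \cite{Colonius}. Observability enters the ordinary invariance entropy for outputs \cite{CKout}. In our problem no rate is prescribed for the strict entropy. The rates are generated by the constraints, and they may differ from the rate at which the state converges.

To see the difference, take \(\dddot z=u\), \(|u|\le27\), and the simplex with vertices \(0\) and \((1,-j,j^2)\), \(j=1,2,3\). It is weakly invariant, by the motions \(z=e^{-jt}\). Before reordering, the slacks of its facets through \(0\) are
\[
g_1=(D+2)(D+3)z,\qquad g_2=-(D+1)(D+3)z,\qquad g_3=(D+1)(D+2)z .
\]
Their relations are generated by \((D+1)g_1+(D+2)g_2=0\) and \((D+2)g_2+(D+3)g_3=0\). The procedure returns the rates \(1,2,2\). The second facet observes the whole state, so the strict entropy is \(6\) for interior initial sets of positive measure. The slowest viable trajectories converge at rate \(1\), and shifting by that rate would give only \(3\).

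Several ideas used above have earlier sources. Kruglikov and Rypdal \cite[Example~1]{KR} obtain exponentially many itineraries for a piecewise affine map that draws a triangle into a vertex, a relative of \eqref{eq:triangle}. Real eigenvalues are known to govern convex processes \cite{AFO,EC}. Lemma~\ref{lem:mode} is a standard use of the Smith form in behavioral systems theory \cite{PW}. The successive release of constraints resembles facial reduction \cite{BW}. Lemma~\ref{lem:landau} is modeled on Landau's theorem that the Laplace transform of a nonnegative function is singular at its abscissa of convergence \cite[Chapter~II]{Widder}. The idea that fading separates strict from ordinary entropy is due to Yao \cite{Yao}.

\subsection{Data-rate Interpretation}

Spanning families for \((K,Q)\) cannot simply be concatenated, since the trajectories need not return to \(K\). The strict entropy is nevertheless a channel rate. In a \emph{coding scheme}, a coder who knows the initial state sends one of finitely many messages at time \(0\), and one of \(S\) symbols at each time \(k\tau\), \(k\ge1\). The control at each time depends only on the messages received so far. The rate of the scheme is \(\tau^{-1}\log S\).

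\begin{proposition}[Minimal data rate]\label{prop:rate}
Under the hypotheses of Theorem~\ref{thm:poly} or Theorem~\ref{thm:round}, the infimum of the rates of coding schemes that keep all of \(K\) in \(Q\) forever is \(\hinv^*(K,Q)\).
\end{proposition}

The proof is in Appendix~\ref{app:coding}.

\section{Conclusion}

For linear systems and interior initial sets of positive measure, we have determined the strict invariance entropy of polytopic targets with polytopic control ranges, and of round targets with compact convex control ranges. In both classes the excess over the ordinary entropy comes from a forced exponential approach to the boundary. All of it is already visible at a tolerance that decays at a sufficiently large finite rate.

For other convex bodies we have proved only finiteness, and initial sets that meet the boundary are not covered. It would be interesting to know whether, for all semialgebraic convex targets and control ranges, the strict entropy is still obtained by shifting eigenvalues along an invariant flag.

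\appendix
\section{Causal Coding}\label{app:coding}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Put \(h=\hinv^*(K,Q)\). A successful scheme generates at most \(CS^{T/\tau}\) controls on \([0,T]\), so its rate is at least \(h\).

Conversely, fix \(\tau\ge1\). We use \eqref{eq:room} with \(\alpha=\infty\), and \(\theta\) from \eqref{eq:theta}. For \(k\ge1\), put
\[
\theta_k=\frac{\theta}{k(k+1)},\qquad V_k=\{v:\|v\|_{k\tau}\le\theta_k\,c\,(k\tau)^{-M}\}.
\]
Then \(\sum_k\theta_k=\theta\), \(V_{k+1}\subseteq V_k\), and \(\vol V_k\le(3\cdot2^M)^de^{h\tau}\vol V_{k+1}\). Take a maximal set \(Z_k\subseteq V_k\) for which the translates \(z+\frac12V_{k+1}\) are disjoint. These translates lie in \(\frac32V_k\), so
\[
V_k\subseteq Z_k+V_{k+1},\qquad\#Z_k\le(9\cdot2^M)^de^{h\tau}.
\]
Choose also a finite \(Z_0\subseteq K\) with \(K\subseteq Z_0+V_1\). Given \(x\in K\), the coder successively chooses \(z_k\in Z_k\) so that
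\[
v_k:=x-z_0-\dots-z_k\in V_{k+1}\qquad(k\ge0),
\]
and sends the index of \(z_k\) at time \(k\tau\).

By \eqref{eq:theta}, \(z_0=\sum_{j\ge1}\theta_j\xi_{j\tau}+(1-\theta)y\) with \(y\in Q\). Let \(u_0\) keep \(y\) in \(Q\). For \(j\ge1\), let \(u_j\) equal \(\nu_{j\tau}\) before time \(j\tau\). By \eqref{eq:room}, this keeps \(\xi_{j\tau}+z_j/\theta_j\) in \(Q\) up to time \(j\tau\). At that time \(z_j\) becomes known, and we continue \(u_j\) so that this trajectory stays in \(Q\) forever. The controller applies
\[
u=(1-\theta)u_0+\sum_{j\ge1}\theta_ju_j ,
\]
which depends only on the messages received. For each \(k\ge0\),
\[
x=(1-\theta)y+\sum_{1\le j\le k}\theta_j\Bigl(\xi_{j\tau}+\frac{z_j}{\theta_j}\Bigr)
+\theta_{k+1}\Bigl(\xi_{(k+1)\tau}+\frac{v_k}{\theta_{k+1}}\Bigr)+\sum_{j>k+1}\theta_j\xi_{j\tau}.
\]
Each point of this convex combination is kept in \(Q\) up to time \((k+1)\tau\) by the corresponding control \(u_j\). Hence \(u\) keeps \(x\) in \(Q\) for all time. The rate is at most \(h+\tau^{-1}d\log(9\cdot2^M)\), which tends to \(h\) as \(\tau\to\infty\).
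\end{proof}

\end{document}
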